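\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\alphb}{\mathcal{A}}
\newcommand{\SSC}{\mathcal{S}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\wgn}{\widehat{\gamma}}
\newcommand{\wt}{\widehat{\tau}}
\newcommand{\convd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{Consistency and exact rates for change-point detection by string matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CRECHE estimator of Johnson, Sejdinovic, Cruise, Ganesh and Piechocki
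locates a change-point in a string by linking each position to its longest
match and looking for a cut that few links cross. It was shown to be
$\sqrt n$-consistent in a toy model with independent links, and its consistency
for links built from actual matches was left open. We determine its rate in both
settings. In the toy model it is $n$-consistent with exponential tails, which is
optimal. For actual matches, and any two distinct non-constant sources that are
$\psi$-mixing at a polynomial rate, it lies within $O(\log n)$ symbols of the
change-point with probability tending to one. For Markov sources with positive
transition probabilities this order is exact. The estimate is early by
$\kappa\log n$ symbols, where $\kappa$ is an explicit function of the entropy
and relative entropy rates, and it has Gaussian fluctuations of order
$\sqrt{\log n}$.
\end{abstract}

\section{Introduction and notation}

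Consider a string $x=x_0^{n-1}$ over a finite alphabet $\alphb$. Its first
$\tau=n\gamma$ symbols (segment 1) come from a stationary source $\mu_1$, and the
rest (segment 2) come from an independent stationary source $\mu_2$. Neither
source is known, and the aim is to estimate $\gamma$. Throughout,
$\gamma\in(0,1)$ is fixed, $n\gamma$ is an integer, intervals of positions are
sets of integers, and logarithms are natural.

Johnson, Sejdinovic, Cruise, Ganesh and Piechocki \cite{creche} proposed an
estimator which has no tuning parameters and estimates no probabilities. It is
computed from a directed graph with one edge $i\to T_i$ out of each position.

\begin{definition}[{\bf Graph Model A}]
Let $\lambda(i,k)$ be the length of the longest common prefix of $x_i^{n-1}$ and
$x_k^{n-1}$, and let $\SSC_i$ be the set of $k\neq i$ which maximise
$\lambda(i,k)$. Given $x$, the match positions $T_i$ are independent, with $T_i$
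uniform on $\SSC_i$.
\end{definition}

\begin{definition}[{\bf CRECHE}]
For $1\le j\le n-1$ let $C_{LR}(j)=\#\{k:k<j\le T_k\}$ and
$C_{RL}(j)=\#\{k:T_k<j\le k\}$, and put
\begin{equation}
\psi_{LR}(j)=\frac{C_{LR}(j)}{n-j}-\frac jn,\qquad
\psi_{RL}(j)=\frac{C_{RL}(j)}{j}-\frac{n-j}{n}.
\end{equation}
Let $\wt$ be any minimiser of $\psi=\max(\psi_{LR},\psi_{RL})$, and let
$\wgn=\wt/n$.
\end{definition}

The edges of Graph Model A depend on one another through overlapping substrings.
The analysis in \cite{creche} therefore concerns a toy model, in which there is
no string and the edges are drawn directly.

\begin{definition}[{\bf Graph Model B}]
Fix $\alpha_L,\alpha_R\in[0,1)$, and put $\delta_L=\gamma+(1-\gamma)\alpha_L$ and
$\delta_R=\gamma\alpha_R+1-\gamma$. The $T_i$ are independent. For $i<\tau$, the
law of $T_i$ gives mass $1/(n\delta_L)$ to each point of $[0,\tau)$ and
$\alpha_L/(n\delta_L)$ to each point of $[\tau,n)$. For $i\ge\tau$, these masses
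are $\alpha_R/(n\delta_R)$ and $1/(n\delta_R)$ respectively.
\end{definition}

The main result of that paper \cite[Theorem 1.3]{creche} is the bound
$\pr(|\wgn-\gamma|\ge s/\sqrt n)\le K/s^2$ under Graph Model B. Its authors
\cite[Section 7]{creche} leave open the consistency of $\wgn$ under Graph
Model A. They expect the rate there to be faster than $1/\sqrt n$, and suggest
that it may be comparable with $1/n$.

Our first result replaces the toy model bound by one of optimal order.

\begin{theorem}\label{thm:toy}
Under Graph Model B there are $K,c>0$, depending only on $\alpha_L$, $\alpha_R$
and $\gamma$, such that for all $n$ and all $s>0$,
\begin{equation}\label{eq:toy}
\pr\left(|\wgn-\gamma|\ge\frac sn\right)\le Ke^{-cs}.
\end{equation}
Conversely, if $\alpha_L,\alpha_R>0$, there is a constant $C$ such that, for every
estimator $\widetilde\tau$ and every integer $s\ge1$ with $\tau+2s<n$,
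\begin{equation}\label{eq:lower}
\max_{\tau'\in\{\tau,\tau+2s\}}\pr_{\tau'}\left(|\widetilde\tau-\tau'|\ge s\right)
\ge \tfrac14e^{-Cs},
\end{equation}
where $\pr_{\tau'}$ denotes the model with change-point $\tau'$.
\end{theorem}
\begin{proof} See Appendix \ref{app:toy}. \end{proof}

Our main results concern Graph Model A itself. We use the following assumption.

\begin{condition}\label{cond:mix}
The source $(X_i)_{i\in\mathbb Z}$ is stationary, and no symbol has probability
one. There are $B<\infty$ and $\theta\in(0,1)$ such that
\[
|\pr(E\cap F)-\pr(E)\pr(F)|\le B(1+g)^{-\theta}\,\pr(E)\pr(F)
\]
for all $g\ge0$, $E\in\sigma(X_i:i<0)$ and $F\in\sigma(X_i:i\ge g)$.
\end{condition}

This is $\psi$-mixing at an arbitrarily slow polynomial rate. Apart from constant
sources, it covers IID sources, irreducible aperiodic finite Markov chains, and
hidden Markov sources driven by such chains. Forbidden words are allowed, and the
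two sources may have the same marginals up to any finite order.

\begin{theorem}\label{thm:main}
Let $\mu_1\ne\mu_2$ satisfy Condition \ref{cond:mix}. Under Graph Model A there
are $K,C,c>0$, depending only on $\mu_1$, $\mu_2$ and $\gamma$, such that
\begin{equation}
\pr\left(0\le\gamma-\wgn\le\frac{K\log n}{n}\right)\ge1-Cn^{-c}.
\end{equation}
\end{theorem}
\begin{proof} See Section \ref{sec:cons} and Appendix \ref{app:main}. \end{proof}

The logarithm cannot be removed. Write $H_a$ for the entropy rate of $\mu_a$,
write $D_{12}=D(\mu_1\|\mu_2)$ and $D_{21}=D(\mu_2\|\mu_1)$ for the relative
entropy rates, and write $\mu_a(w)$ for the probability of a word $w$.

\begin{theorem}\label{thm:clt}
Let $\mu_1\ne\mu_2$ be stationary Markov sources of finite order (possibly IID)
whose transition probabilities are all positive. Put
\[
\Delta=H_1D_{21}+H_2D_{12}+D_{12}D_{21},\qquad \kappa=D_{21}/\Delta .
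\]
Under Graph Model A,
\begin{equation}
\frac{n(\gamma-\wgn)-\kappa\log n}{\sqrt{\log n}}\convd N(0,\sigma^2),
\qquad \sigma^2=\frac{D_{21}\sigma_1^2+D_{12}\sigma_2^2}{\Delta^3}>0.
\end{equation}
Here $\sigma_a^2=\lim_m m^{-1}\var_{\mu_a}\Phi(X_1^m)$, where
$\Phi(w)=H_2\log\mu_1(w)-(H_2+D_{21})\log\mu_2(w)$.
\end{theorem}
\begin{proof} See Appendix \ref{app:clt}. \end{proof}

For these sources the exact rate of CRECHE is thus $(\log n)/n$, and neither
$\kappa$ nor $\sigma^2$ depends on $\gamma$. Since $\sigma^2>0$, no deterministic
bias correction makes CRECHE $n$-consistent. A second pass through the data does
so (Corollary \ref{cor:refine}).

Section \ref{sec:lit} reviews related work. Sections \ref{sec:lengths} and
\ref{sec:positions} give the facts that we need about words and about the graph,
and Section \ref{sec:cons} explains how they combine.

\section{Related change-point literature}\label{sec:lit}

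Non-parametric estimators which compare empirical distributions on the two sides
of a cut go back to Carlstein \cite{carlstein} and D\"umbgen \cite{dumbgen}.
Ben Hariz, Wylie and Zhang \cite{benhariz} obtain the rate $1/n$ for such
estimators under a weak assumption on correlations, when the marginal
distribution changes. To see other changes, their method can be applied to blocks
of a suitable length. Ryabko and Ryabko \cite{ryabko} use a weighted sum over all
word lengths, and prove consistency, with no rate, for arbitrary stationary
ergodic sources.

CRECHE is closer to methods which count edges in a similarity graph. These begin
with the two-sample tests of Friedman and Rafsky \cite{friedman} and Henze
\cite{henze}, and were developed for change-points by Chen and Zhang
\cite{chenzhang}. Chen \cite{chen} handles local dependence by permuting blocks.
For a scan based on the shortest Hamiltonian path through independent
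observations, Ghoshal, Dawn, Roy and Ghosh \cite{ghoshal} recently proved upper
and lower bounds of the same form as those in Theorem \ref{thm:toy}. The FLUSS
algorithm \cite{fluss} for real-valued series counts arcs between nearest
neighbour subsequences of a chosen length.

These results do not cover Graph Model A. Its vertices are overlapping suffixes,
and the number of symbols that decide an edge is random and grows with $n$. We
know of no earlier consistency theorem for it. From this literature we borrow the
calculation of moments of edge counts under random relabelling
\cite{friedman,chenzhang}, which we apply to blocks, and the practice of bounding
the degrees of a nearest neighbour graph \cite{henze}.

\section{Match lengths for mixing sources}\label{sec:lengths}

A word $w$ should appear in $n$ symbols from $\mu$ when $n\mu(w)$ is large, and
should not when $n\mu(w)$ is small. Kontoyiannis \cite{kontoyiannis} used this
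principle to turn limit theorems for log-probabilities into limit theorems for
waiting times and match lengths, and Ziv and Merhav \cite{zivmerhav} used matches
between two strings to estimate relative entropy. We rely on the same principle.
The two lemmas of this section are estimates of a standard kind, proved in the
form that we need.

In all statements about Graph Model A, the sources $\mu_1\neq\mu_2$ satisfy
Condition \ref{cond:mix} with common $B$ and $\theta$, and $n$ is large. The
letters $c$ and $C$ denote positive constants, independent of $n$, which may change
from line to line. A word $v$ \emph{occurs at} $i$ if it is a prefix of
$x_i^{n-1}$.

\begin{lemma}\label{lem:words}
There are $C,c_0>0$ such that, for all $m\ge1$:
\begin{enumerate}
\item $\mu_a(v)\le Ce^{-c_0m}$ for $a=1,2$ and all $v\in\alphb^m$;
\item $\rho_m:=\sum_{v\in\alphb^m}\sqrt{\mu_1(v)\mu_2(v)}\le Ce^{-c_0m}$;
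\item $\pr(\lambda(i,k)\ge m)\le Ce^{-c_0m}$ for all $i\ne k$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Choose $g$ with $(1+B(1+g)^{-\theta})\max_{y\in\alphb}\mu_a(y)<1$. Keep only
every $(g+1)$th symbol of $v$, and apply Condition \ref{cond:mix} repeatedly.

2. Since $\mu_a(uv)\le(1+B)\mu_a(u)\mu_a(v)$, the sequence $(1+B)\rho_m$ is
submultiplicative. It is therefore enough to show that $\rho_m\to0$. The sources
are ergodic and give different probabilities to some word. Thresholding the
frequency of that word gives sets $E_m\subseteq\alphb^m$ with $\mu_1(E_m)\to1$ and
$\mu_2(E_m)\to0$. By Cauchy--Schwarz,
$\rho_m\le\sqrt{\mu_2(E_m)}+\sqrt{\mu_1(E_m^c)}\to0$.

3. Let $i<k$ and condition on $x_0^{k-1}$. The event forces $x_k^{k+m-1}$ to be
the periodic continuation of $x_i^{k-1}$. At least $m/2$ of these prescribed
symbols lie in one segment. By part 1, the independence of the segments, and
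Condition \ref{cond:mix} with $g=0$, the conditional probability is exponentially
small in $m$.
\end{proof}

Fix any $K_0\ge3/c_0$, and define
\begin{equation}
L=\lceil K_0\log n\rceil,\qquad
\Omega_0=\{\lambda(i,k)<L\text{ for all }i\neq k\}.
\end{equation}
Then $\pr(\Omega_0^c)\le C/n$, and each word of length $L$ has probability at most
$Cn^{-3}$ under either source.

\begin{lemma}\label{lem:occ}
Let $V$ be an interval of at most $2L$ positions, let $x_V$ denote the symbols in
$V$, and let $v$ be a word of length between $1$ and $L$ which is determined by
$x_V$.
\begin{enumerate}
\item If $[i,i+|v|)$ lies in segment $a$ and is disjoint from $V$, then
$\pr(v\text{ occurs at }i\mid x_V)\le C\mu_a(v)$.
\item If $\mu_a(v)>0$, then
\[
\pr\big(v\text{ occurs fewer than }cn\mu_a(v)\text{ times}\mid x_V\big)
\le C\left(\frac{L}{n\mu_a(v)}+n^{-\theta}\right).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
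Let $J$ be an interval in segment $a$ which is disjoint from $V$. The part of $V$
in segment $a$ lies to one side of $J$, and the other segment is independent of
segment $a$. Hence the conditional law of $x_J$ given $x_V$ is at most $1+B$ times
its unconditional law. This proves part 1.

For part 2, choose such a $J$ with $|J|\ge cn$. It suffices to treat a fixed word
$v$ under the unconditional law. The number of copies of $v$ inside $J$ has mean
at least $cn\mu_a(v)$. The indicators of two overlapping copies have covariance at
most $\mu_a(v)$. Those of two copies separated by a gap $g\ge0$ have covariance at
most $B(1+g)^{-\theta}\mu_a(v)^2$. The variance is therefore at most
$C(nL\mu_a(v)+n^{2-\theta}\mu_a(v)^2)$, and Chebyshev's inequality applies.
\end{proof}

\section{Match positions and crossings}\label{sec:positions}

The results of this section hold for each individual string. We say that an edge
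\emph{joins} two positions, or two sets, if it goes between them in either
direction. The first lemma shows that one frequent word at $k$ controls the edges
into $k$ as well as the edge out of $k$.

\begin{lemma}\label{lem:degree}
Suppose that $\Omega_0$ holds.
\begin{enumerate}
\item Each $k$ belongs to $\SSC_i$ for at most $(|\alphb|+1)L$ values of $i$. The
same is true if the graph is built using only a subset of the positions.
\item Suppose that $v$ occurs at $k$, and occurs at least $M\ge2$ times in all.
Given $x$, the expected number of edges joining $k$ to positions where $v$ does
not occur is at most $(|\alphb|+1)L/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Fix $0\le d<L$, and consider those $i$ with $k\in\SSC_i$ and $\lambda(i,k)=d$.
At most one has $i+d=n$. If two others $i,i'$ had $x_{i+d}=x_{i'+d}$, then
$\lambda(i,i')>d$, contradicting $k\in\SSC_i$. So there are at most $|\alphb|+1$
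such $i$ for each $d$.

2. Since $M\ge2$, the word $v$ occurs at $T_k$. If $v$ does not occur at $i$, then
$\lambda(i,k')$ is the same for all positions $k'$ at which $v$ occurs. Thus
$k\in\SSC_i$ implies $|\SSC_i|\ge M$, and so $\pr(T_i=k\mid x)\le1/M$. Now use
part 1.
\end{proof}

Next we give a criterion which places $\wt$ on one side of a given point. For sets
of positions write $e(I,J)=\#\{k\in I:T_k\in J\}$ and
$\bar e(I,J)=e(I,J)+e(J,I)$.

\begin{definition}
A point $p$ is an \emph{upper $\eta$-barrier} if, for every $I=[p,j)$ with
$p<j\le n$,
\begin{equation}\label{eq:barrier}
\bar e(I,[0,p))\le\eta|I|\qquad\text{and}\qquad
e(I,I)\le\frac{|I|^2}{n-p}+\eta|I|.
\end{equation}
It is a \emph{lower $\eta$-barrier} if, for every $I=[j,p)$ with $0\le j<p$, we
have $\bar e(I,[p,n))\le\eta|I|$ and $e(I,I)\le|I|^2/p+\eta|I|$.
\end{definition}

\begin{lemma}\label{lem:barrier}
Let $p$ be an upper $\eta$-barrier.
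\begin{enumerate}
\item If $2\epsilon\le p/n\le1-2\epsilon$ and $0<\eta\le\epsilon^2/2$ for some
$\epsilon>0$, then $\wt\le p$.
\item If $p'<p$ and no edge joins a position of $[p',p)$ to a position of $[0,p)$,
then $p'$ is an upper $2\eta$-barrier.
\end{enumerate}
For a lower barrier, part 1 holds with the conclusion $\wt\ge p$. Part 2 then
gives a lower $2\eta$-barrier at $p'>p$, provided that no edge joins $[p,p')$ to
$[p,n)$.
\end{lemma}
\begin{proof}
The reflection $k\mapsto n-1-k$ sends the cut $j$ to $n-j$ and exchanges
$\psi_{LR}$ with $\psi_{RL}$. So we need only consider upper barriers.

1. Taking $j=n$ in \eqref{eq:barrier} gives $C_{LR}(p)+C_{RL}(p)\le\eta n$. Hence
$\psi(p)\le\eta/(2\epsilon)-2\epsilon<-\epsilon$. If $j>(1-\epsilon)n$, then
$\psi(j)\ge-(n-j)/n>-\epsilon>\psi(p)$.

Now let $p<j\le(1-\epsilon)n$, and put $I=[p,j)$ and $t=j-p$. Counting edges gives
\[
C_{LR}(j)-C_{LR}(p)=t-e(I,I)-\bar e(I,[0,p))\ge\frac{t(n-j)}{n-p}-2\eta t,
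\]
and also $C_{RL}(j)\ge C_{RL}(p)-e(I,[0,p))\ge C_{RL}(p)-\eta t$. Therefore
\begin{align*}
\psi_{LR}(j)-\psi_{LR}(p)&\ge\frac{C_{LR}(j)-C_{LR}(p)}{n-j}-\frac tn
\ge\frac tn\left(\frac{p}{n-p}-\frac{2\eta}{\epsilon}\right)>0,\\
\psi_{RL}(j)-\psi_{RL}(p)&\ge\frac tn-\frac{\eta t}{j}-\frac{t\,C_{RL}(p)}{jp}
\ge\frac tn\left(1-\frac{\eta}{2\epsilon}-\frac{\eta}{4\epsilon^2}\right)>0.
\end{align*}
So $\psi(j)>\psi(p)$ for every $j>p$.

2. Let $I=[p',j)$ and $I'=I\cap[p,n)$. Then
$\bar e(I,[0,p'))=\bar e(I',[0,p'))\le\eta|I'|$, and
\[
e(I,I)\le e(I',I')+\bar e(I',[0,p))\le\frac{|I'|^2}{n-p}+2\eta|I'|.
\]
Finally, $|I'|\le|I|$ and $|I'|/(n-p)\le|I|/(n-p')$.
\end{proof}

\section{Consistency of $\wgn$ for mixing sources}\label{sec:cons}

The martingales used in \cite{creche} rely on the independence of the edges.
Lemma \ref{lem:barrier} lets us do without them. It asks only for upper bounds on
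counts which increase with $I$, so moment bounds at $O(\log n)$ scales are enough.
The probabilistic input is the following.

\begin{proposition}\label{prop:barrier}
Fix $\eta>0$. With probability at least $1-Cn^{-c}$, the point $\tau$ is an upper
$\eta$-barrier and the point $\tau-L$ is a lower $\eta$-barrier.
\end{proposition}

We prove this in Appendix \ref{app:main}, in two steps. First, nearly every
position begins with a word that is frequent in its own segment, but absent both
from the other segment and from nearby positions. By Lemma \ref{lem:degree}, few
edges then cross the change-point and few are short. Second, long blocks of one
segment are almost exchangeable, so the remaining edges are evenly spread.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\epsilon=\min(\gamma,1-\gamma)/3$ and $\eta=\epsilon^2/2$. On the event of
Proposition \ref{prop:barrier}, Lemma \ref{lem:barrier} gives
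$\tau-L\le\wt\le\tau$. Small $n$ are covered by increasing $C$.
\end{proof}

To prove Theorem \ref{thm:clt} we move the two barriers towards each other until
they almost meet. The following heuristic, which Appendix \ref{app:clt} makes
precise, shows where this happens. A word starting at $\tau-t$ consists of $t$
symbols from $\mu_1$ followed by some number $s$ from $\mu_2$. Its negative
log-probabilities under $\mu_1$ and $\mu_2$ are about
\[
tH_1+s(H_2+D_{21})\qquad\text{and}\qquad t(H_1+D_{12})+sH_2.
\]
The longest match in a segment ends when the corresponding expression reaches
$\log n$. The two segments tie when both expressions equal $\log n$, which gives
$t=\kappa\log n$. So the last $\kappa\log n$ positions of segment 1 have their
matches in segment 2, and CRECHE assigns them to segment 2. Graph Model B has no
such positions, which accounts for the difference between the two rates.

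This loss can be recovered by the familiar device of following a pilot estimate
with a CUSUM step. The rate obtained is that of \cite{benhariz}, and we record the
step because it too needs no tuning. For a word $v$, let $f_1(v)$ and $f_2(v)$ be
the proportions of positions in $[0,\wt)$ and in $[\wt,n)$ at which $v$ occurs. Let
$\widehat v$ maximise $|f_1-f_2|$ over all words, put
$f=(f_1(\widehat v)+f_2(\widehat v))/2$, and let $\widetilde\tau$ maximise
\[
j\mapsto\big(f_1(\widehat v)-f_2(\widehat v)\big)
\sum_{i<j}\big(\I(\widehat v\text{ occurs at }i)-f\big),\qquad 0\le j\le n.
\]

\begin{corollary}\label{cor:refine}
Under the assumptions of Theorem \ref{thm:main},
$\widetilde\tau/n-\gamma=O_{\pr}(1/n)$.
\end{corollary}
\begin{proof}
Let $d=\sup_v|\mu_1(v)-\mu_2(v)|>0$. By Lemma \ref{lem:words}, choose $m$ such that
all words of length $m$ have probability below $d/4$ under both sources. The
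supremum is then attained by a word of length at most $m$.

By Theorem \ref{thm:main} and the ergodic theorem, with probability tending to one
we have $|f_a(v)-\mu_a(v)|\le d/16$ for $a=1,2$ and all $|v|\le m$. On this event
longer words have $f_a\le5d/16$. Hence $|\widehat v|\le m$ and
$|f_1(\widehat v)-f_2(\widehat v)|\ge7d/8$. It follows that $\mu_a(\widehat v)$ lies
on the same side of $f$ as $f_a(\widehat v)$, at distance at least $3d/8$.

Suppose that $|\widetilde\tau-\tau|=t>0$, and that the $t$ positions between them
lie in segment $a$. Comparing the criterion at $\widetilde\tau$ and at $\tau$ shows
that the frequency of $\widehat v$ over these positions differs from
$\mu_a(\widehat v)$ by at least $3d/8$. The end of the segment affects at most $m$
of the positions. Apply the pointwise ergodic theorem, forwards and backwards from
$\tau$, to the finitely many words of length at most $m$. The probability of such a
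deviation for some $t\ge s$ tends to zero as $s\to\infty$, uniformly in $n$.
\end{proof}

\section{Discussion}

We have shown that CRECHE is consistent on the graph for which it was designed,
with exact rate $(\log n)/n$ for positive Markov sources, and that its rate in the
toy model is $1/n$. Several questions remain.

\begin{enumerate}
\item Our constants are not uniform in the sources. When $\mu_1$ and $\mu_2$ are
close, the exponent $c$ in Theorem \ref{thm:main} is small, and very long strings
may be needed before the limit in Theorem \ref{thm:clt} is visible. We have not
treated sources which approach each other as $n$ grows.
\item Theorem \ref{thm:main} allows infinite relative entropy rates, but Theorem
\ref{thm:clt} does not. Since $\kappa\to0$ as $D_{12}\to\infty$, the error may be
of smaller order when $\mu_1$ produces words that $\mu_2$ forbids.
\item We do not know whether CRECHE is consistent for all pairs of ergodic sources
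of positive entropy. The extension to several change-points proposed in
\cite{creche} also remains open.
\end{enumerate}

\appendix

\section{Proof of Theorem \ref{thm:toy}}\label{app:toy}

The proof in \cite{creche} bounds the distance of $\psi_{LR}$ from its mean, which
is of order $1/\sqrt n$. Most of this noise is common to nearby cuts. As is usual
in proofs of the rate $1/n$ (see \cite{dumbgen,benhariz}), we work with increments
from $\tau$ instead.

Write $u=j/n$. Summing the edge probabilities gives, as in \cite{creche},
\[
\ep\psi_{LR}(j)=
\begin{cases}
-\dfrac{1-\delta_L}{\delta_L}\,\dfrac{u^2}{1-u}, & u\le\gamma,\\[2ex]
\ep\psi_{LR}(\tau)+\dfrac{1-\delta_R}{\delta_R}\,(u-\gamma), & u\ge\gamma.
\end{cases}
\]
Here $0<\delta_L,\delta_R<1$, and $u^2/(1-u)\le u\gamma/(1-\gamma)$ for
$u\le\gamma$. So there are $c,\epsilon>0$, with $\epsilon<\min(\gamma,1-\gamma)$,
such that
\begin{equation}\label{eq:drift}
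\ep\psi_{LR}(\tau)\le-2\epsilon,\qquad
n\,\ep[\psi_{LR}(j)-\psi_{LR}(\tau)]\ge c|j-\tau| .
\end{equation}
By reflection we may assume that the same holds for $\psi_{RL}$. Both crossing
counts at $\tau$ are binomial, so Hoeffding's inequality gives
$\pr(\psi(\tau)\ge-\epsilon)\le2e^{-cn}$. Since $\psi(j)\ge-\min(j,n-j)/n$, outside
this event we have $\epsilon n\le\wt\le(1-\epsilon)n$.

Fix $j\ne\tau$ in this range. Put $t=|j-\tau|$ and
$I=[\min(j,\tau),\max(j,\tau))$. Then
$n(\psi_{LR}(j)-\psi_{LR}(\tau))=\sum_kZ_k-(j-\tau)$, where
\[
Z_k=\frac{n}{n-j}\I(k<j\le T_k)-\frac{n}{n-\tau}\I(k<\tau\le T_k).
\]
The $Z_k$ are independent, and $|Z_k|\le1/\epsilon$. If neither $k$ nor $T_k$ lies
in $I$, then the two indicators agree and $|Z_k|\le t/(\epsilon^2n)$. As
$\pr(T_k\in I)\le Ct/n$, we obtain $\sum_k\ep Z_k^2\le Ct$. Bernstein's inequality
and \eqref{eq:drift} now give
\[
\pr\big(\psi_{LR}(j)\le\psi_{LR}(\tau)\big)\le e^{-ct},
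\]
and the same holds for $\psi_{RL}$. If $\wt=j$, one of these two events occurs.
Hence
\[
\pr(|\wt-\tau|\ge s)\le2e^{-cn}+4\sum_{t\ge s}e^{-ct}.
\]
The left side vanishes for $s>n$, so \eqref{eq:toy} follows.

For \eqref{eq:lower} we use Le Cam's two-point method, with $\tau'=\tau+2s$ and
$I=[\tau,\tau')$. Under both models every mass of every $T_i$ lies between $c/n$
and $C/n$. For $i\notin I$, the two laws of $T_i$ differ by $O(s/n^2)$ at each point
outside $I$, so their $\chi^2$ divergence is $O(s/n)$. For $i\in I$ it is $O(1)$.
Relative entropy is at most the $\chi^2$ divergence and adds over $i$, so
$D(\pr_\tau\|\pr_{\tau'})\le Cs$. The Bretagnolle--Huber inequality
\cite[Chapter 2]{tsybakov} states that $P(E)+Q(E^c)\ge\frac12e^{-D(P\|Q)}$ for every
event $E$. Take $E=\{|\widetilde\tau-\tau|\ge s\}$, and note that $E^c$ implies
$|\widetilde\tau-\tau'|\ge s$. \qed

\section{Proof of Proposition \ref{prop:barrier}}\label{app:main}

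Put
\[
\beta=\min\left(\frac\theta8,\frac{c_0}{6\log|\alphb|}\right),\qquad
b=\lfloor n^{1-3\beta}\rfloor,\qquad
\ell_0=\left\lfloor\frac{\log n}{2\log|\alphb|}\right\rfloor,
\]
so that $\beta<1/8$ and $e^{-c_0\ell_0}\le Cn^{-3\beta}$. Call the edge $k\to T_k$
\emph{short} if $|T_k-k|\le b$, and \emph{long} otherwise. Define
\[
J_1=[0,\tau-L),\quad O_1=[\tau-L,n),\qquad J_2=[\tau,n-L),\quad O_2=[0,\tau).
\]
For $k\in J_a$ the word $x_k^{k+L-1}$ lies in segment $a$, and $O_a$ is the far
side of the proposed barrier.

\subsection{Short edges and edges across the change-point}

For $k\in J_a$ let $\FF_k=O_a\cup\{i:0<|i-k|\le b\}$, and let $Y_k$ be the number of
edges joining $k$ to $\FF_k$.

\begin{lemma}\label{lem:bad}
For $a=1,2$ and all $k\in J_a$, we have $\ep[Y_k\I(\Omega_0)]\le CL^2n^{-\beta}$.
\end{lemma}
\begin{proof}
Write $a'=3-a$. Let $w$ be the shortest prefix of $x_k^{k+L-1}$ with
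$\mu_a(w)\le n^{-1+2\beta}$, which exists by the choice of $L$. The possible values
$v$ of $w$ form a prefix-free set, and $\pr(w=v)=\mu_a(v)$. We first show that, with
probability at least $1-CLn^{-\beta}$,
\begin{equation}\label{eq:regular}
|w|>\ell_0,\qquad \mu_a(w)\ge n^{-1+\beta},\qquad \mu_{a'}(w)\le n^{-1-\beta}.
\end{equation}
\begin{enumerate}
\item At most $|\alphb|^{\ell_0}\le\sqrt n$ values have length at most $\ell_0$.
Their total probability is at most $n^{-1/2+2\beta}\le n^{-\beta}$.
\item Suppose that $\mu_a(v)<n^{-1+\beta}$, and let $v'$ be $v$ without its last
symbol. By minimality, $\mu_a(v)<n^{-\beta}\mu_a(v')$. Summing over all $v'$ of
length less than $L$, and over the last symbol, gives at most
$|\alphb|Ln^{-\beta}$.
\item Suppose that $\mu_{a'}(v)>n^{-1-\beta}$. Then
$\mu_a(v)\le n^{3\beta}\mu_{a'}(v)$, and so
$\mu_a(v)\le n^{3\beta/2}\sqrt{\mu_1(v)\mu_2(v)}$. By Lemma \ref{lem:words}, such
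values with $|v|>\ell_0$ have total probability at most
$n^{3\beta/2}\sum_{m>\ell_0}\rho_m\le Cn^{-3\beta/2}$.
\end{enumerate}

Next we bound the probability that \eqref{eq:regular} holds and $w$ occurs at some
$i\in\FF_k$. There are at most $3L$ such $i$ with $|i-k|<L$ or
$i\in[\tau-L,\tau)$. An occurrence at one of them forces $\lambda(i,k)>\ell_0$. By
Lemma \ref{lem:words}, these contribute at most $CLn^{-3\beta}$.

An occurrence at any other $i\in\FF_k$ lies within one segment and is disjoint from
$V=[k,k+L)$. At most $2b$ of these $i$ are in segment $a$. By Lemma \ref{lem:occ},
they contribute at most
\[
C\left(b\,n^{-1+2\beta}+n\cdot n^{-1-\beta}\right)\le Cn^{-\beta},
\]
where the second term accounts for segment $a'$. Lemma \ref{lem:occ} also shows
that, given \eqref{eq:regular}, the word $w$ occurs at least $cn^\beta$ times except
with probability $CLn^{-\beta}$.

Thus, outside a set of strings of probability $CLn^{-\beta}$, the word $w$ occurs at
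least $cn^\beta$ times and nowhere in $\FF_k$. For such strings in $\Omega_0$,
Lemma \ref{lem:degree} gives $\ep[Y_k\mid x]\le CLn^{-\beta}$. For the other strings
in $\Omega_0$ it gives $Y_k\le CL$.
\end{proof}

\subsection{Long edges within a segment}

For $a=1$, consider the intervals $I=[j,\tau-L)$ and put $N=\tau-L$. For $a=2$,
consider the intervals $I=[\tau,j)$ and put $N=n-\tau$.

\begin{lemma}\label{lem:long}
Fix $\eta\in(0,1)$ and $a\in\{1,2\}$. With probability at least $1-Cn^{-\beta}$,
every such $I$ contains both ends of at most $|I|^2/N+\eta|I|$ long edges.
\end{lemma}
\begin{proof}
We use Bernstein's device of long blocks separated by short gaps. Place
$m=\lfloor|J_a|/b\rfloor$ consecutive \emph{cells} of length $b$ in $J_a$, starting
from the end nearest the change-point, and number them from that end. Then $m$ is
of order $n^{3\beta}$, and $mb/N\to1$. Put $g=\lceil\sqrt n\rceil$, so that
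$gL=o(b)$. The \emph{core} of a cell consists of its leftmost $b-g$ positions. Its
\emph{block} consists of the symbols in the core and in the next $L$ positions.

Successive blocks are separated by gaps of length $g-L$. Applying Condition
\ref{cond:mix} once at each gap, we see that their joint law is within total
variation distance
\begin{equation}\label{eq:tv}
mB(1+g-L)^{-\theta}\le Cn^{3\beta-\theta/2}\le Cn^{-\beta}
\end{equation}
of the law of IID blocks.

\medskip\noindent\emph{A graph on the cores.}
Take independent uniform variables $U_{ki}$, independent of $x$. Realise $T_k$ as
the $i\ne k$ which maximises $(\lambda(k,i),U_{ki})$ in lexicographic order. For a
core position $k$, let $T_k'$ be the core position $i\ne k$ which maximises
$(\min(\lambda(k,i),L),U_{ki})$. The graph $T'$ depends only on the blocks and on
the $U_{ki}$. On $\Omega_0$ we have $T_k'=T_k$ whenever $k$ and $T_k$ are both core
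positions.

For cells $u\ne u'$, let $W_{uu'}$ count the edges of $T'$ from $u$ to $u'$, and set
$W_{uu}=0$. Put
\[
d_u=\sum_{u'}(W_{uu'}+W_{u'u}),\qquad F_q=\sum_{u,u'\le q}W_{uu'},
\]
and let $\Omega_1$ be the event that $\max_ud_u\le(|\alphb|+2)Lb$. By Lemma
\ref{lem:degree}, $\Omega_0\subseteq\Omega_1$.

\medskip\noindent\emph{Random relabelling.}
Suppose for now that the blocks are IID. The law of $W$ is then unchanged by
relabelling the cells, and so is the event $\Omega_1$. Jointly with $\I(\Omega_1)$,
the variable $F_q$ therefore has the same law as $\sum_{u,u'\in R}W_{uu'}$, where
$R$ is an independent, uniformly chosen set of $q$ cells.

Condition on $W$. This sum counts those edges, out of at most $mb$, which have both
their cells in $R$. Each is counted with probability
$q(q-1)/(m(m-1))\le(q/m)^2$, so the mean is at most $q^2b/m$. The indicators of two
edges with no common cell have non-positive covariance. Those of two edges with a
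common cell have covariance at most $(q/m)^2$, and there are at most $\sum_ud_u^2$
such ordered pairs. On $\Omega_1$ the variance is thus at most $CL^2(qb)^2/m$. With
$\eta'=\eta/11$, Chebyshev's inequality gives
\[
\pr\big(F_q>q^2b/m+\eta'qb,\ \Omega_1\big)\le CL^2/m.
\]

Apply this to the $O(\log n)$ values $\min(m,\lfloor(1+\eta')^i\rfloor)$, $i\ge0$,
and then return to the true law of the blocks using \eqref{eq:tv}. For each
$1\le q\le m$, one of these values lies between $q$ and $(1+\eta')q$, and $F_q$
increases with $q$. So, with probability at least $1-Cn^{-\beta}$, the event
$\Omega_0$ holds and
\begin{equation}\label{eq:Fq}
F_q\le q^2b/m+5\eta'qb\qquad\text{for all }1\le q\le m.
\end{equation}

\medskip\noindent\emph{Return to the original graph.}
If $|I|\le b$, then $I$ contains no long edge. Otherwise let
$q=\min(m,\lceil|I|/b\rceil)$, so that $qb\le|I|+b\le2|I|$. The number of positions
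of $I$ outside the cores is $O(|I|(g/b+b/n))$, where the second term covers
positions beyond the last cell. By Lemma \ref{lem:degree}, these positions meet
$o(|I|)$ edges, uniformly in $I$. Every other long edge within $I$ is an edge of
$T'$ between two distinct cells among the first $q$. By \eqref{eq:Fq}, the number of
these is at most
\[
\frac{|I|^2+3b|I|}{mb}+10\eta'|I|=\frac{|I|^2}{N}+(10\eta'+o(1))|I|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:barrier}]
We may assume that $\eta<1$. List $J_a$ as $k_1,k_2,\dots$, moving away from the
change-point. Suppose that $\sum_{i\le t}Y_{k_i}>\eta t/3$ for some $t$ with
$2^{h-1}<t\le2^h$. Then the sum of the first $\min(2^h,|J_a|)$ terms exceeds
$\eta2^h/6$. Apply Markov's inequality and Lemma \ref{lem:bad} to each of the
$O(\log n)$ values of $h$. With probability at least $1-CL^3n^{-\beta}$, the event
$\Omega_0$ holds and
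\[
\sum_{k\in I\cap J_a}Y_k\le\eta|I|/3
\]
for all the intervals $I$ of Lemma \ref{lem:long}.

The set $I\setminus J_a$ is empty unless $a=2$ and $I$ reaches the last $L$
positions. In that case it meets $O(L^2)=o(|I|)$ edges. So the edges joining $I$ to
$O_a$, together with the short edges within $I$, number at most $2\eta|I|/3$.
Lemma \ref{lem:long}, with $\eta/3$ in place of $\eta$, bounds the long edges within
$I$. This gives both inequalities in the definition of each barrier.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

The sources are now Markov, of a common order $r$, with positive transition
probabilities. They satisfy Condition \ref{cond:mix}, and
$0<D_{12},D_{21}<\infty$. For all words $u$ and $v$,
\begin{equation}\label{eq:additive}
\log\mu_a(uv)=\log\mu_a(u)+\log\mu_a(v)+O(1).
\end{equation}
In particular, adding one symbol changes $\log\mu_a$ by a bounded amount. Put
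$\Lambda=\log n$ and $\kappa'=D_{12}/\Delta$. In the definition of $L$, take $K_0$
to exceed both $\kappa$ and $\kappa'$.

\subsection{Matches of words near the change-point}

For $k\in[\tau-L,\tau)$, let $w_k$ be the shortest prefix of $x_k^{k+L-1}$ with
$\mu_1(w_k)\mu_2(w_k)\le n^{-2}$. Put $G_k=\log(\mu_1(w_k)/\mu_2(w_k))$. By
\eqref{eq:additive} we have $|w_k|\ge c\Lambda$, and
\begin{equation}\label{eq:balance}
-\log\mu_1(w_k)=\Lambda-\tfrac12G_k+O(1),\qquad
-\log\mu_2(w_k)=\Lambda+\tfrac12G_k+O(1).
\end{equation}
The sign of $G_k$ decides the side to which $k$ is attached.

\begin{lemma}\label{lem:side}
With probability tending to one, the following holds for all
$k\in[\tau-L,\tau)$. If $G_k\ge6\log L$, then no edge joins $k$ to $[\tau-L,n)$. If
$G_k\le-6\log L$, then no edge joins $k$ to $[0,\tau)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:words}, with probability $1-O(L^2n^{-c})$ the event $\Omega_0$
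holds and no $w_k$ occurs at a position of $[\tau-2L,\tau+L)$ other than $k$. Call
this event $\Omega_2$.

Condition on $x_V$, where $V=[\tau-L,\tau+L)$. This determines every $w_k$. If
$G_k\ge6\log L$, then \eqref{eq:balance} gives $n\mu_1(w_k)\ge cL^3$ and
$n\mu_2(w_k)\le CL^{-3}$. By Lemma \ref{lem:occ}, except with conditional
probability $O(L^{-2})$, the word $w_k$ occurs at least $cL^3$ times and at no
position of $[\tau+L,n)$. If $\Omega_2$ also holds, then $k$ is its only occurrence
in $[\tau-L,n)$. By Lemma \ref{lem:degree}, the probability given $x$ that an edge
joins $k$ to $[\tau-L,n)$ is then $O(L^{-2})$.

If $G_k\le-6\log L$, exchange the roles of the sources, and use $[0,\tau-2L)$ in
place of $[\tau+L,n)$. Summing over the $L$ values of $k$ bounds the probability of
failure by $\pr(\Omega_2^c)+O(1/L)$.
\end{proof}

\subsection{Locating the change of sign}

Let $h_{aa'}=\lim_m m^{-1}\ep_{\mu_{a'}}[-\log\mu_a(X_1^m)]$ for
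$a,a'\in\{1,2\}$. Thus
\[
h_{11}=H_1,\quad h_{12}=H_2+D_{21},\quad h_{21}=H_1+D_{12},\quad h_{22}=H_2,
\]
and direct calculation gives
\begin{equation}\label{eq:linear}
h_{12}h_{21}-h_{11}h_{22}=\Delta,\qquad h_{a1}\kappa+h_{a2}\kappa'=1\quad(a=1,2).
\end{equation}

We recall a standard fact about finite Markov chains (see
\cite[Chapter 17]{meyn}). Under $\mu_{a'}$, the quantity $-\log\mu_a(X_1^m)$ is
within a bounded distance of an additive functional of the chain of
$(r+1)$-tuples. Solving the Poisson equation writes it as
\begin{equation}\label{eq:mart}
h_{aa'}m+M_m+O(1),
\end{equation}
where $M$ is a martingale with bounded, stationary, ergodic increments. Hence
$\ep\max_{i\le m}M_i^2\le Cm$ by Doob's inequality, and the central limit theorem
holds. The same applies to linear combinations such as $\Phi$. By reversing the
chain, it also applies to words which grow to the left.

For $0\le t,s\le L$, define $A_a$ and $\xi_a$ by
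\[
A_a(t,s)=-\log\mu_a(x_{\tau-t}^{\tau-1})-\log\mu_a(x_\tau^{\tau+s-1})
=h_{a1}t+h_{a2}s+\xi_a(t,s),
\]
where the empty word has probability one. Put $t_0=\lfloor\kappa\Lambda\rfloor$ and
$s_0=\lfloor\kappa'\Lambda\rfloor$. By \eqref{eq:mart} and Doob's inequality, with
probability tending to one, for $a=1,2$,
\begin{align}
|\xi_a(t,s)|&\le\Lambda^{0.55}&&\text{for all }0\le t,s\le L,\label{eq:global}\\
|\xi_a(t,s)-\xi_a(t_0,s_0)|&\le\Lambda^{0.36}
&&\text{whenever }|t-t_0|,|s-s_0|\le\Lambda^{0.7}.\label{eq:local}
\end{align}
Finally, define
\[
\zeta=h_{12}\xi_2-h_{22}\xi_1,\qquad t^*=\kappa\Lambda-\zeta(t_0,s_0)/\Delta .
\]

\begin{lemma}\label{lem:sign}
Suppose that \eqref{eq:global} and \eqref{eq:local} hold. Let $k=\tau-t$, where
$1\le t\le L$ and $|t-t^*|\ge\Lambda^{0.4}$. Then $G_k$ has the sign of $t-t^*$, and
$|G_k|\ge c\Lambda^{0.4}$.
\end{lemma}
\begin{proof}
Put $s=|w_k|-t$, and note that $t^*=\kappa\Lambda+O(\Lambda^{0.55})$.

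Suppose first that $s<0$, so that $w_k$ lies in segment 1. By \eqref{eq:additive}
and \eqref{eq:global},
\[
-\log\mu_a(w_k)=A_a(t,0)-A_a(-s,0)+O(1)=h_{a1}|w_k|+O(\Lambda^{0.55}).
\]
Hence $G_k=D_{12}|w_k|+O(\Lambda^{0.55})\ge c\Lambda$. Adding the two equations in
\eqref{eq:balance} gives
$t>|w_k|=2\Lambda/(h_{11}+h_{21})+O(\Lambda^{0.55})$. By \eqref{eq:linear},
$(h_{11}+h_{21})\kappa<2$. So $t>t^*$, as required.

Now suppose that $s\ge0$. By \eqref{eq:additive} and \eqref{eq:balance},
\begin{equation}\label{eq:AA}
A_1(t,s)=\Lambda-\tfrac12G_k+O(1),\qquad A_2(t,s)=\Lambda+\tfrac12G_k+O(1).
\end{equation}
In the combination $h_{12}A_2-h_{22}A_1$ the terms linear in $s$ cancel, leaving
$\Delta t+\zeta(t,s)$. Since $h_{12}-h_{22}=\Delta\kappa$, we obtain
\begin{equation}\label{eq:G}
\tfrac12(h_{12}+h_{22})G_k=\Delta(t-t^*)+\zeta(t,s)-\zeta(t_0,s_0)+O(1).
\end{equation}
If $|t-t^*|>\Lambda^{0.6}$, the first term on the right dominates, by
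\eqref{eq:global}. Otherwise $t-t_0=O(\Lambda^{0.6})$. Adding the equations in
\eqref{eq:AA}, and using \eqref{eq:linear} and \eqref{eq:global}, gives
\[
(h_{11}+h_{21})(t-t_0)+(h_{12}+h_{22})(s-s_0)=O(\Lambda^{0.55}).
\]
So $s-s_0=O(\Lambda^{0.6})$ as well. By \eqref{eq:local}, the right side of
\eqref{eq:G} is then $\Delta(t-t^*)+O(\Lambda^{0.36})$, and the first term again
dominates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Take $\epsilon=\min(\gamma,1-\gamma)/3$ and $\eta=\epsilon^2/4$. With probability
tending to one, \eqref{eq:global}, \eqref{eq:local} and the conclusions of
Proposition \ref{prop:barrier} and Lemma \ref{lem:side} all hold. On this event the
points
\[
p_-=\tau-\lceil t^*+\Lambda^{0.4}\rceil,\qquad
p_+=\tau-\lfloor t^*-\Lambda^{0.4}\rfloor
\]
lie strictly between $\tau-L$ and $\tau$.

For large $n$ we have $c\Lambda^{0.4}\ge6\log L$. Lemmas \ref{lem:side} and
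\ref{lem:sign} then show that no edge joins $[p_+,\tau)$ to $[0,\tau)$, and that no
edge joins $[\tau-L,p_-)$ to $[\tau-L,n)$. Lemma \ref{lem:barrier} is deterministic,
so it applies to these random points. Its second part makes $p_+$ an upper and $p_-$
a lower $2\eta$-barrier, and its first part gives $p_-\le\wt\le p_+$. Hence, with
probability tending to one,
\begin{equation}\label{eq:expansion}
n(\gamma-\wgn)=\kappa\Lambda-\zeta(t_0,s_0)/\Delta+O(\Lambda^{0.4}).
\end{equation}

By the definition of $\Phi$,
\[
\zeta(t_0,s_0)=\left(\Phi(x_{\tau-t_0}^{\tau-1})-\Delta t_0\right)
+\Phi(x_\tau^{\tau+s_0-1}).
\]
The two terms are independent. The mean of $\Phi$ per symbol is $\phi_1=\Delta$
under $\mu_1$, and $\phi_2=0$ under $\mu_2$. The central limit theorem therefore
gives $\zeta(t_0,s_0)/\sqrt\Lambda\convd N(0,\kappa\sigma_1^2+\kappa'\sigma_2^2)$.
With \eqref{eq:expansion}, this is the stated limit.

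It remains to show that $\sigma_a^2>0$. If $\sigma_a^2=0$, then the martingale in
the decomposition of $\Phi$ under $\mu_a$ vanishes. Every word has positive
probability, so $\Phi(w)=\phi_a|w|+O(1)$ for all words $w$. Averaging under the other
source gives $\phi_1=\phi_2$, which contradicts $\Delta>0$.
\end{proof}

\end{document}
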